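\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bbR}{\mathbb{R}}

\begin{document}

\title[A short proof for discrete plate null controllers]{A Short Proof of the Uniform Bound for the Finite Difference Null Controllers of Structurally Damped Plate Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the five-point finite difference semidiscretization of a hinged, structurally damped plate on a square, with a control acting on the whole domain. Geredeli, Givens and Zytoon proved that Triggiani's explicit null controllers for this system have $L^2$ norm $\mathcal O(T^{-3/2})$ as $T\to0$, uniformly in the mesh. Their proof establishes a uniform analyticity estimate and then invokes an abstract theorem of Triggiani. We give a short, self-contained proof, for the same controllers, that uses neither. The controlled displacement is the free displacement multiplied by a cubic cut-off in time, and the bound follows from the product rule and the decay of the energy. The result holds for every damping constant $\rho>0$ and every $T>0$, and the leading constant as $T\to0$ is optimal.
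\end{abstract}

\maketitle

\section{\textbf{Introduction}}

A structurally damped plate can be brought to rest in any positive time $T$ by a force distributed over the plate \cite{LT}. The cost of doing so grows as $T$ decreases. For systems of ordinary differential equations, the growth was determined by Seidman \cite{S} and by Seidman and Yong \cite{SY}. For the plate, the rate $T^{-3/2}$ was obtained by Triggiani \cite{T03}, through spectral truncations, and by Avalos and Lasiecka \cite{AL}, through multipliers and the analyticity of the semigroup.

In numerical work one wants the same rate for a discretized plate, with a constant that does not depend on the mesh. For the finite element method (FEM), see \cite{AGH} and \cite[Theorem 2.1]{GGZ}. For the finite difference method (FDM), this is the main theorem of Geredeli, Givens and Zytoon \cite[Theorem 3.1]{GGZ}. They use the steering controls of \cite{T92} and check the hypotheses of a general theorem from \cite{T03}. Most of their proof is a chain of weighted multiplier estimates leading to
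\begin{equation}\label{analytic}
\|\mathcal A_Ne^{\mathcal A_Nt}\|\le C/t\qquad\text{uniformly in }N,
\end{equation}
where $\mathcal A_N$ is the discrete generator. The present paper contributes the following.

\medskip
\textbf{(i) A direct proof of the FDM theorem.} Estimate \eqref{analytic} serves to bound a time derivative that appears in the formula for the control. We observe that the quantity being differentiated is the displacement of the free plate, apart from a scalar factor. Its derivative is the velocity, which the energy already bounds. So \eqref{analytic} does not have to be proved by any method, and the general theorem is not needed. The steering property is checked in one line.

\medskip
\textbf{(ii) The constant.} The bound holds for all $\rho>0$, including the value $\rho=2$ excluded in \cite{GGZ}, with one constant for all meshes and all $T>0$. Its leading term as $T\to0$ is explicit and cannot be improved by any other choice of null controllers.

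\medskip
The controllers are Triggiani's \cite{T92}; see also \cite[Part I, Chapter 1]{Z}. Multiplying a free solution by a cut-off in time is a standard device when the control acts everywhere. Controls of the same type have been estimated directly in infinite dimensions, by Masiero and Priola for the undamped wave equation, where there is no analyticity \cite[Appendix]{MP}, and by Addona, Masiero and Priola for damped equations \cite[Appendix]{AMP}. We claim no novelty for these ideas, only for the resulting simplification of the proof in \cite{GGZ}.

\medskip
\textbf{Plan of the Paper.} The rest of this section introduces the model. Section 2 describes the scheme and the controllers. Section 3 states and proves the theorem, and Section 4 draws conclusions. Section 5, which the proof does not use, shows on a test problem that the leading constant is optimal.

\medskip
We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, and $\|\cdot\|_2$ for the norm of $L^2(0,T)$, for scalar or vector valued functions. Let $\Omega=(0,a)^2$ and $\rho>0$. The plate equation is
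\begin{equation}\label{plate}
\omega_{tt}+\Delta^2\omega-\rho\Delta\omega_t=u\ \text{ in }\Omega\times(0,T),\qquad
\omega=\Delta\omega=0\ \text{ on }\partial\Omega\times(0,T).
\end{equation}
Let $A=-\Delta$ with Dirichlet boundary conditions. In the variables $v=A\omega$ and $w=\omega_t$, equation \eqref{plate} reads
\begin{equation}\label{first}
v'=Aw,\qquad w'=-A(v+\rho w)+u .
\end{equation}
A \emph{null controller} for given initial data is a control $u$, square integrable on $(0,T)$, for which $v(T)=w(T)=0$.

\section{\textbf{Preliminaries}}

\subsection{The finite difference system}
Let $n\ge1$, $h=a/(n+1)$ and $N=n^2$. Identify $\bbR^N$ with the grid functions $(\xi_{i,j})_{1\le i,j\le n}$, extended by zero to the boundary nodes, and put
\[
(D_N\xi)_{i,j}=h^{-2}\bigl(4\xi_{i,j}-\xi_{i-1,j}-\xi_{i+1,j}-\xi_{i,j-1}-\xi_{i,j+1}\bigr).
\]
The FDM approximation of \eqref{first} is
\begin{equation}\label{fd}
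v'=D_Nw,\qquad w'=-D_N(v+\rho w)+u,\qquad [v(0),w(0)]=Y_0\in\bbR^{2N}.
\end{equation}
The matrix $D_N$ is symmetric. The discrete sines $\bigl(\sin\frac{k\pi i}{n+1}\sin\frac{l\pi j}{n+1}\bigr)_{i,j}$, $1\le k,l\le n$, form a basis of eigenvectors, with eigenvalues $4h^{-2}\bigl(\sin^2\frac{k\pi h}{2a}+\sin^2\frac{l\pi h}{2a}\bigr)$. Since $2x/\pi\le\sin x\le x$ on $[0,\pi/2]$, the smallest eigenvalue satisfies
\begin{equation}\label{eig}
\frac{8}{a^2}\le\lambda_N=\frac{8}{h^2}\sin^2\frac{\pi h}{2a}\le\frac{2\pi^2}{a^2}.
\end{equation}

\subsection{The controllers}
Let $[p(t),q(t)]$ be the free solution, that is, the solution of \eqref{fd} with $u=0$, and let
\[
f(t)=\frac{6t(T-t)}{T^3}.
\]
The recipe of \cite{T92}, as used in \cite{GGZ}, defines $\mu_0,\mu_1$ through the Kalman matrix of \eqref{fd}:
\[
\begin{bmatrix}0&D_N\\ I&-\rho D_N\end{bmatrix}
\begin{bmatrix}\mu_0\\ \mu_1\end{bmatrix}
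=-f\begin{bmatrix}p\\ q\end{bmatrix}.
\]
It then takes $u_N^*=\mu_0+\mu_1'$. In other words,
\begin{equation}\label{recipe}
u_N^*=-f\,(\rho p+q)-\bigl(f\,D_N^{-1}p\bigr)'.
\end{equation}
We use \eqref{recipe} only as a definition and assume none of its properties.

\section{\textbf{The Uniform Bound for the Finite Difference Method (FDM) Scheme}}

\begin{theorem}\label{main}
Let $a>0$ and $\rho>0$. For every $N=n^2$, every $T>0$ and every $Y_0\in\bbR^{2N}$, the function $u_N^*$ in \eqref{recipe} is a null controller for \eqref{fd}, and
\begin{equation}\label{bound}
\Bigl(\int_0^T|u_N^*(t)|^2\,dt\Bigr)^{1/2}\le C\,T^{-3/2}\,|Y_0|,
\end{equation}
where $C$ depends only on $a$ and $\rho$. Moreover,
\begin{equation}\label{explicit}
\|u_N^*\|_2\le\Bigl(\frac{\sqrt{12}}{\lambda_N}+\sqrt{\tfrac65}\,(\rho+2)\,T\Bigr)T^{-3/2}\,|Y_0|.
\end{equation}
\end{theorem}

Theorem 3.1 of \cite{GGZ} is stated for small $T$, and Steps 1 and 2 below prove it in full. Step 3 only shows that the same form of bound persists as $T\to\infty$.

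\begin{proof}
Write $D=D_N$ and let $z=D^{-1}p$ be the free displacement. By \eqref{fd}, $z'=q$ and $z''+\rho Dz'+D^2z=0$. In particular, \eqref{recipe} becomes
\begin{equation}\label{key}
u_N^*=-f\,(\rho p+2q)-f'\,D^{-1}p .
\end{equation}

\smallskip
\noindent\textbf{Step 1: Steering.} Let $\chi(t)=\int_t^Tf(s)\,ds$ and $\omega=\chi z$. Since $\chi'=-f$, the product rule gives
\[
\omega''+\rho D\omega'+D^2\omega=\chi''z+2\chi'z'+\rho\chi'Dz=u_N^*.
\]
So $[v,w]=[D\omega,\omega']$ solves the differential equations in \eqref{fd} with control $u_N^*$. It equals $Y_0$ at $t=0$ and vanishes at $t=T$, because $\chi(0)=1$ and $\chi'(0)=\chi(T)=\chi'(T)=0$.

\smallskip
\noindent\textbf{Step 2: The estimate.} Since $D$ is symmetric and positive,
\[
\bigl(|p|^2+|q|^2\bigr)'=-2\rho\langle Dq,q\rangle\le0 .
\]
Hence $|p|,|q|\le|Y_0|$, and \eqref{key} gives
\[
|u_N^*|\le\bigl((\rho+2)f+\lambda_N^{-1}|f'|\bigr)\,|Y_0|.
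\]
As $\|f\|_2^2=6/(5T)$ and $\|f'\|_2^2=12/T^3$, this proves \eqref{explicit}. Because $\lambda_N\ge8/a^2$, it also proves \eqref{bound} for $T\le1$.

\smallskip
\noindent\textbf{Step 3: Large times.} In an orthonormal eigenbasis of $D$, the free system splits into planar systems $y'=\lambda Jy$, where $\lambda\ge8/a^2$ and $J=\left[\begin{smallmatrix}0&1\\-1&-\rho\end{smallmatrix}\right]$. The matrix $J$ has negative trace and positive determinant, so $e^{sJ}$ decays exponentially. Thus $|p(t)|,|q(t)|\le Me^{-\gamma t}|Y_0|$, with $M,\gamma>0$ depending only on $a$ and $\rho$. On $[0,T]$ we have $0\le f\le6t/T^2$ and $|f'|\le6/T^2$, so \eqref{key} gives
\begin{equation}\label{pointwise}
|u_N^*(t)|\le\frac{6M}{T^2}\Bigl((\rho+2)t+\frac{a^2}{8}\Bigr)e^{-\gamma t}\,|Y_0|\le\frac{C}{T^2}\,|Y_0|.
\end{equation}
Squaring and integrating over $(0,T)$ yields \eqref{bound} for every $T>0$.
\end{proof}

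\begin{remark}\label{undamped}
Steps 1 and 2 remain valid for $\rho=0$. In that case \eqref{analytic} is false, since $\|\mathcal A_Ne^{\mathcal A_Nt}\|=\|D_N\|\to\infty$ as $N\to\infty$. So the proof does not contain \eqref{analytic} in disguise.
\end{remark}

\begin{remark}\label{fem}
The proof uses only that $D$ is a self-adjoint operator on a finite dimensional inner product space, with a positive lower bound independent of $N$. It therefore covers the FEM as well. Let $\Omega$ be any bounded domain, and give a finite dimensional subspace $V_N\subset H_0^1(\Omega)$ the $L^2(\Omega)$ inner product. Define $D$ on $V_N$ by $(D\phi,\psi)=(\nabla\phi,\nabla\psi)$ for all $\psi\in V_N$. By Poincar\'e's inequality, $D$ is bounded below by the first Dirichlet eigenvalue of $\Omega$, which replaces $8/a^2$. Hence \eqref{bound} holds for the semidiscrete FEM system in the $L^2(\Omega)$ norms, with $C=C(\Omega,\rho)$ and with no assumption on the mesh.
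\end{remark}

\section{\textbf{Conclusion}}

For small $T$, the uniform $\mathcal O(T^{-3/2})$ bound rests on two facts: the free energy does not increase, and $D_N^{-1}$ is uniformly bounded. The exponent $3/2$ comes from the $L^2$ norm of the second derivative of the cut-off. For large $T$, integrating the middle expression in \eqref{pointwise} gives the better bound $\|u_N^*\|_2\le CT^{-2}|Y_0|$. This is consistent with the rates close to $2$ in \cite[Tables 1, 2, 4 and 5]{GGZ}. Our results, like Theorem 3.1 of \cite{GGZ}, concern the system that is discrete in space and continuous in time.

\section{\textbf{A Test Problem}}

Let $\mathcal E_N(T)$ be the minimal energy function of \eqref{fd}: the supremum over $|Y_0|=1$ of the least $L^2$ norm of a null controller. Testing the lowest mode against an adjoint solution, in the usual way, shows that the first term of \eqref{explicit} is exact. For a fixed finite dimensional system, asymptotics of this kind go back to \cite{S,SY}.

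\begin{proposition}\label{sharp}
Let $a>0$ and $\rho>0$. For $0<T\le1$,
\[
\mathcal E_N(T)=\frac{\sqrt{12}}{\lambda_N}\,T^{-3/2}\,\bigl(1+\mathcal O(T)\bigr),
\]
where the implied constant depends only on $a$ and $\rho$.
\end{proposition}

\begin{proof}
The upper bound follows from \eqref{explicit} and \eqref{eig}. For the lower bound, let $e$ be a unit eigenvector of $D_N$ for $\lambda=\lambda_N$, and let $u$ be any null controller for $Y_0=[e,0]$. Then $y=\lambda^{-1}\langle v,e\rangle$ satisfies
\[
y''+\rho\lambda y'+\lambda^2y=\langle u,e\rangle,\qquad y(0)=\lambda^{-1},\qquad y'(0)=y(T)=y'(T)=0 .
\]
Let $\varphi$ solve $\varphi''-\rho\lambda\varphi'+\lambda^2\varphi=0$ with $\varphi(T/2)=0$ and $\varphi'(T/2)=1$. By \eqref{eig}, $\lambda$ lies in a fixed compact interval, so $\varphi''$ is bounded on $[0,T]$ uniformly in $N$ and in $T\le1$. Therefore, on $[0,T]$,
\[
\varphi'(t)=1+\mathcal O(T),\qquad \varphi(t)=(t-T/2)\bigl(1+\mathcal O(T)\bigr),
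\]
and so $\|\varphi\|_2\le(1+CT)\,T^{3/2}/\sqrt{12}$. Integration by parts gives
\[
\|u\|_2\,\|\varphi\|_2\ge\int_0^T\langle u,e\rangle\,\varphi\,dt
=\frac{\varphi'(0)-\rho\lambda\varphi(0)}{\lambda}\ge\frac{1-CT}{\lambda}.
\]
Hence $\|u\|_2\ge\sqrt{12}\,\lambda^{-1}T^{-3/2}(1-2CT)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AMP} D. Addona, F. Masiero and E. Priola, \emph{A BSDEs approach to pathwise uniqueness for stochastic evolution equations}, arXiv:2110.01994.

\bibitem{AGH} G. Avalos, M. Gunderson and S. Hottovy, \emph{Computation of minimal norm control asymptotics relative to the null controllability of non-standard parabolic-like dynamics}, Nonlinear Anal. \textbf{71} (2009).

\bibitem{AL} G. Avalos and I. Lasiecka, \emph{Optimal blowup rates for the minimal energy null control of the strongly damped abstract wave equation}, Ann. Sc. Norm. Super. Pisa Cl. Sci. (5) \textbf{2} (2003), 601--616.

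\bibitem{GGZ} P. G. Geredeli, C. Givens and A. Zytoon, \emph{Numerical approximations for the null controllers of structurally damped plate dynamics}, arXiv:2209.08486.

\bibitem{LT} I. Lasiecka and R. Triggiani, \emph{Exact null controllability of structurally damped and thermo-elastic parabolic models}, Atti Accad. Naz. Lincei Rend. Lincei Mat. Appl. \textbf{9} (1998), 43--69.

\bibitem{MP} F. Masiero and E. Priola, \emph{Well-posedness of semilinear stochastic wave equations with H\"older continuous coefficients}, J. Differential Equations \textbf{263} (2017); see arXiv:1607.00029 for the correction.

\bibitem{S} T. I. Seidman, \emph{How violent are fast controls?}, Math. Control Signals Systems \textbf{1} (1988), 89--95.

\bibitem{SY} T. I. Seidman and J. Yong, \emph{How violent are fast controls? II}, Math. Control Signals Systems \textbf{9} (1996), 327--340.

\bibitem{T92} R. Triggiani, \emph{Constructive steering control functions for linear systems and abstract rank conditions}, J. Optim. Theory Appl. \textbf{74} (1992), 347--367.

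\bibitem{T03} R. Triggiani, \emph{Optimal estimates of norms of fast controls in exact null controllability of two non-classical abstract parabolic systems}, Adv. Differential Equations \textbf{8} (2003), 189--229.

\bibitem{Z} J. Zabczyk, \emph{Mathematical Control Theory: An Introduction}, Birkh\"auser, Boston, 1992.

\end{thebibliography}

\end{document}
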